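# The Limits of Network Newton: Sharp Round Complexity Beyond the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation of the Newton step of a penalized consensus problem in $K$ communication rounds is considered, for symmetric nonnegative weights and strongly convex local costs. Network Newton has error factor $(1+\mu/2)^{-(K+1)}$, where $\mu$ is a normalized strong convexity constant. In the Euclidean norm, Chebyshev acceleration reduces the number of rounds from order $1/\mu$ to order $1/\sqrt\mu$. We determine how much of this gain survives in stronger norms. (i) For the largest error at any node, network Newton is within a factor of two in rounds of every guarantee that holds for all network sizes. (ii) On worst-case networks of $n$ nodes, relative node-wise error $\epsilon\le 1/2$ takes $(1+o(1))\tau+O(1)$ rounds, where
$$\cosh\frac{\ln(\sqrt n/\epsilon)}{\tau}=(1+\mu)\cosh\frac{\ln\sqrt n}{\tau},$$
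provided that $\ln(1/\epsilon)/\ln(1+\mu)\le n^{o(1)}$. The lower bound allows randomization and unlimited messages. The matching method sends one vector per round and needs no upper bound on the local Hessians. (iii) In the $\ell_q$ norm, $2\le q<\infty$, linear approximations of the Hessian inverse need $\mu^{-\gamma+o(1)}$ hops as $\mu\to0$ to reach a fixed accuracy on all networks, and this many suffice. The exponent is $\gamma=\pi/(2\pi-2\arcsin(1-2/q))$. For $q>2$, nonlinear methods are polynomially faster.

## I. Introduction

In decentralized optimization, the nodes of a network minimize a sum of private costs by talking to their neighbors. Each node then acts on its own copy of the decision variable. A small error on average is therefore of limited use to a node whose own error is large.

Mokhtari, Ling and Ribeiro [1], [2] apply Newton's method to a penalized form of this problem. Their method NN-$K$ replaces the Hessian inverse by a truncated series that can be evaluated in $K$ rounds. The truncation error $\rho^{K+1}$ sets the width of the quadratic phase in [1, Theorem 2] and the rate on quadratic costs in [1, Remark 3]. It depends neither on the size of the network nor on the largest local curvature. This paper asks how far that error can be reduced.

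In Euclidean norms the answer is well understood. Chebyshev polynomials give a square root speedup [3], [4]. Lower bounds of the same order hold for methods that satisfy a span condition [5], [6], including for the penalized objective [7]. Superlinear rates are possible if every Newton step floods the network [8]. Converting a Euclidean guarantee into a node-wise one costs a factor $\sqrt n$, however, while the bound $\rho^{K+1}$ holds node-wise at no cost (Section II).

We show that this difference is intrinsic. A lower bound for all methods (Theorem 1) is matched by a Chebyshev iteration tuned to an interval that is deliberately *smaller* than the spectrum (Theorem 2). This gives the exact rate for every degree bound of at least three (Corollary 1). A variant gives the number of rounds, with its leading constant, on large networks (Theorem 3). We then treat nonquadratic costs and the quadratic phase (Section III-D). Finally, we find the exact rate of the best $K$-hop matrix in each $\ell_q$ norm (Section IV). For $q=4$, the hop count is $\mu^{-3/5+o(1)}$.

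The closest earlier results concern random walks. Carne's expansion [10], [11], combined with the factor $\sqrt n$, already gives the order of magnitude in Theorem 3. It loses a factor $\sqrt2$ when $\ln(1/\epsilon)\ll\ln n\ll\ln(1/\epsilon)/\mu$. Virág [12] showed that the biased walk on a line is asymptotically extremal for hitting times, given distance and volume. Our hard network realizes that walk. Since hitting times govern what a node can infer from its entire neighborhood, the node-wise exponent for unlimited messages is in essence his. What is new is that one polynomial attains this exponent on all networks and for all local Hessians (Lemma 2), together with the $\ell_q$ results.

Several tools are borrowed. Lemma 1 adapts the numerical range estimates of Bakry [13] and of Liskevich and Perelmuter [14]. Iterations fitted to complex regions are classical [15], [16]. Product test functions on the hypercube appear in [17], and conformal maps are used in [18] to obtain polynomial inequalities there with the same critical angle. A maximum norm analysis of inexact Newton steps is given in [9].

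**Notation.** For $y=[x_1;\dots;x_n]$ with $x_i\in\mathbb C^p$, we write $\|y\|_q=(\sum_i\|x_i\|^q)^{1/q}$ and $\|y\|_\infty=\max_i\|x_i\|$, where $\|\cdot\|$ is Euclidean. The same symbols denote induced norms. The Chebyshev polynomials satisfy $T_k(\cosh\zeta)=\cosh k\zeta$. The imaginary unit is $\mathrm i$.

## II. Problem definition

Let $W$ be the weight matrix of a connected network and $Z=W\otimes I$. The objective of [1] is
$$F(y)=\tfrac12\,y^T(I-Z)y+\alpha\sum_{i=1}^n f_i(x_i),\qquad x_i\in\mathbb R^p,$$
with minimizer $y^*$. The constants $\alpha,m>0$ and $0\le\delta<1$ are given. The first two assumptions below are in force throughout. The third is used only in Proposition 2.

**Assumption 1.** $W$ is symmetric, nonnegative and row stochastic, with $w_{ii}\ge\delta$. Distinct nodes are neighbors exactly when $w_{ij}>0$.

**Assumption 2.** Each $f_i$ is twice continuously differentiable and $\nabla^2f_i\succeq mI$.

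**Assumption 3.** Each $\nabla^2f_i$ is $L$-Lipschitz.

### A. Newton step and Hessian splitting

The Hessian of $F$ is $H=I-Z+\alpha G$, where $G$ is block diagonal with blocks $G_i\succeq mI$. For a gradient $g$, the Newton step is $d^*=-H^{-1}g$. Define
$$\mu=\frac{\alpha m}{1-\delta},\qquad \beta=\frac1{1+\mu},\qquad P=\frac{W-\delta I}{1-\delta},\qquad C=\beta\Big(I+\frac{\alpha G}{1-\delta}\Big).$$
The matrix $P$ is symmetric and stochastic, and we also write $P$ for $P\otimes I$. The matrix $C\succeq I$ is block diagonal. Since $H=(1-\delta)(\beta^{-1}C-P)$, the Newton equation becomes
$$(I-\beta J)d^*=b,\qquad J:=C^{-1}P,\qquad b:=-\frac{\beta}{1-\delta}C^{-1}g. \tag{1}$$
We have $\|J\|_q\le1$ for every $q$. It follows that $\|b\|_q\le2\|d^*\|_q$ and $\|H^{-1}\|_\infty\le1/(\alpha m)$. The spectrum of $J$ lies in $[-1,1]$, because $J$ is similar to $C^{-1/2}PC^{-1/2}$.

NN-$K$ uses the splitting $H=D-B$ with $D_{ii}=\alpha G_i+2(1-w_{ii})I$. Its error is $(D^{-1}B)^{K+1}d^*$. Block row $i$ of $B$ has nonnegative scalar weights that sum to $2(1-w_{ii})$. Hence
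$$\|D^{-1}B\|_\infty\le\rho:=\frac{2}{2+\mu},$$
which is the constant $\rho$ of [1].

### B. Methods with $K$ rounds

Node $i$ holds $G_i$ and $g_i$, and all nodes may know $W$. A *$K$-round method* returns at each node an estimate $\hat d_i$. This estimate is any function of the data within $K$ hops and of a random seed independent of the data. The method has *accuracy $\epsilon$* on a network if
$$\mathbb E\|\hat d-d^*\|_\infty\le\epsilon\|d^*\|_\infty$$
for all $p$, $G$ and $g$. Thus NN-$K$ has accuracy $\rho^{K+1}$ on every network.

A *polynomial method* returns $\hat d=Q(J)b$, where $Q$ is a real polynomial of degree at most $K$. Like NN-$K$, it sends one vector of $\mathbb R^p$ to each neighbor per round. Its error is $r(J)d^*$, where $r(x)=1-(1-\beta x)Q(x)$. Every real polynomial $r$ of degree at most $K+1$ with $r(1+\mu)=1$ arises in this way.

If some $K$-round method has accuracy $\epsilon$, then for every real $v$,
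$$Hv=0\ \text{ within $K$ hops of } i\quad\Longrightarrow\quad\|v_i\|\le\epsilon\|v\|_\infty. \tag{2}$$
Indeed, node $i$ cannot distinguish $d^*=v$ from $d^*=-v$, and its two expected errors sum to at least $2\|v_i\|$.

## III. Node-wise convergence rate

For $a\ge0$, define $\theta_a>a$ and $\rho_a<1$ by
$$\cosh\theta_a=(1+\mu)\cosh a,\qquad \rho_a=e^{a-\theta_a}.$$
The value $\rho_0$ is the Chebyshev factor, and $\rho_a\to\beta$ as $a\to\infty$. We show that $\rho_a$ is the optimal factor when neighborhoods may grow by $e^{2a}$ per hop.

### A. Lower bound

**Theorem 1.** *Let $a>0$, $K\ge0$ and $n\ge(K+1)(K+2)e^{2aK}$. There is a network of $n$ nodes on which no $K$-round method has accuracy below $\rho_a^{K+1}$, even for $p=1$ and $G_i=m$. If $e^{2a}=\Delta-1$ for an integer $\Delta\ge3$, the same bound holds on a tree of maximum degree $\Delta$.*

*Proof.* Set $c_{-1}=0$, $c_0=1$ and $c_j=\lceil e^{2a}c_{j-1}\rceil$ for $j\ge1$, so that $c_j\le(j+1)e^{2aj}$. For $0\le j\le K$, put $n_j=c_{j-1}+c_j$ nodes in layer $j$. Put all remaining nodes in layer $K+1$. Since $2\sum_{j\le K}c_j\le n$, we have $n_{K+1}\ge c_K$.

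Join each node of layer $j$ to each node of layer $j+1$, with entry $c_j/(n_jn_{j+1})$ in $P$. Complete the row sums of the last layer on the diagonal, and let $W=\delta I+(1-\delta)P$. A node in layer $j\le K$ gives total weight
$$s_j=\frac{c_j}{n_j}\ge s:=\frac{e^a}{2\cosh a}$$
to the next layer and $1-s_j$ to the previous one. For the second claim, use the $\Delta$-regular tree of depth $K+1$ with edge entries $1/\Delta$. It also has $s_0=1$ and $s_j\ge s$.

Define $v$ to be constant on layers, with $v_0=1$ and $(Pv)_j=(1+\mu)v_j$ for $j\le K$. Then $Hv=0$ within $K$ hops of the root. By the definition of $\rho_a$,
$$1+\mu=s\rho_a^{-1}+(1-s)\rho_a\le s_j\rho_a^{-1}+(1-s_j)\rho_a. \tag{3}$$
The ratios $t_j=v_{j+1}/v_j$ satisfy $t_0=1+\mu$ and
$$s_jt_j+(1-s_j)/t_{j-1}=1+\mu .$$
Induction with (3) gives $1\le t_j\le\rho_a^{-1}$. Therefore $\|v\|_\infty\le\rho_a^{-(K+1)}$, and (2) proves the claim. ∎

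**Remark 1.** Ordinary Chebyshev acceleration does pay the factor $\sqrt n$. Its error polynomial $T_{K+1}(x)/T_{K+1}(1+\mu)$ has leading coefficient at least $2^Ke^{-(K+1)\sqrt{2\mu}}$. If $d^*$ is the indicator of the last layer, the error at the root is thus at least $(2s)^Ke^{-(K+1)\sqrt{2\mu}}$. With the largest admissible $a$ and $\ln n\ll K\le n^{o(1)}$, this equals $n^{1/2-o(1)}e^{-(K+1)\sqrt{2\mu}}$.

### B. A matching method

Although $J$ has real spectrum, its behavior in $\ell_q$ is governed by a complex region. For $0\le\eta<1$, let
$$\Omega_\eta:=\text{closed convex hull of }\Big\{\frac{\cosh(\eta t+\mathrm i\xi)}{\cosh t}:\ t,\xi\in\mathbb R\Big\}. \tag{4}$$
This set contains $\Omega_0=[-1,1]$ and lies in the closed unit disk. The next two lemmas also hold if the row sums of $P$ are only at most one.

**Lemma 1.** *Let $2\le q<\infty$, $\eta=1-2/q$ and $z\notin\Omega_\eta$. Then*
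$$\|J(zI-J)^{-1}\|_q\le\frac1{\operatorname{dist}(z,\Omega_\eta)}.$$

*Proof.* Let $v=J(zI-J)^{-1}f$ be nonzero, so that $zCv-Pv=Pf$. Multiply block $i$ of this equation by $\|v_i\|^{q-2}v_i^H$ and sum over $i$. The first term gives $zc\|v\|_q^q$ for a real $c\ge1$. By symmetry of $P$, the second gives
$$\frac12\sum_{i,j}p_{ij}\Big[\|v_i\|^{q-2}v_i^Hv_j+\|v_j\|^{q-2}v_j^Hv_i\Big].$$
For nonzero $v_i,v_j$, write $\|v_i\|^q/\|v_j\|^q=e^{2t}$ and $v_i^Hv_j=\kappa e^{\mathrm i\xi}\|v_i\|\|v_j\|$ with $0\le\kappa\le1$. The bracket then equals
$$\big(\|v_i\|^q+\|v_j\|^q\big)\,\kappa\,\frac{\cosh(\eta t+\mathrm i\xi)}{\cosh t}.$$
Since $\Omega_\eta$ is convex and contains $0$, the sum is $\omega\|v\|_q^q$ for some $\omega\in\Omega_\eta$. Hölder's inequality yields $|cz-\omega|\,\|v\|_q\le\|f\|_q$. Finally, $|cz-\omega|\ge|z-\omega/c|$ and $\omega/c\in\Omega_\eta$. ∎

The main estimate follows from a Cauchy integral in which the exponent $q$ *varies along the contour*.

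**Lemma 2.** *Let $ka\ge1$, and let $V$ bound the number of nodes within $k+1$ hops of any node. Then*
$$\|J\,T_k(J\cosh a)\|_\infty\le11k(1+a)\max\{e^{ka},\sqrt V\}.$$

*Proof.* See Appendix A. ∎

Norm conversion alone gives the product $e^{ka}\sqrt V$. Lemma 2 replaces the product by a maximum.

To use the lemma, fix $a$ and write $\theta=\theta_a$. Set $u_0=0$ and $u_1=b$, and for $j=1,\dots,K-1$ compute
$$u_{j+1}=\omega_j(\beta Ju_j+b)+(1-\omega_j)u_{j-1},\qquad \omega_j=\frac{2\cosh\theta\cosh j\theta}{\cosh(j+1)\theta}. \tag{5}$$
Return $\hat d=\beta Ju_K+b$. This is a polynomial method with $K$ rounds. It is the Chebyshev iteration for the interval $[-1/\cosh a,\,1/\cosh a]$, followed by one plain step.

**Theorem 2.** *Let $Ka\ge1$, and let $V$ bound the number of nodes within $K+1$ hops of any node. Then method (5) has accuracy*
$$22K(1+a)\max\{1,\sqrt Ve^{-Ka}\}\,\rho_a^K .$$

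*Proof.* The three-term recurrence gives $d^*-u_j=T_j(J\cosh a)d^*/\cosh j\theta$. Hence
$$d^*-\hat d=\frac{\beta J\,T_K(J\cosh a)\,d^*}{\cosh K\theta}.$$
Apply Lemma 2 and $\cosh K\theta\ge e^{K\theta}/2$. ∎

**Corollary 1.** *(a) The best accuracy that $K$ rounds can guarantee on all networks is exactly $\beta^{K+1}$.*

*(b) Let $\Delta\ge3$, $K\ge3$ and $a=\frac12\ln(\Delta-1)$. On networks of maximum degree at most $\Delta$, the best guaranteed accuracy lies between $\rho_a^{K+1}$ and $C_\Delta K\rho_a^K$. Here $C_\Delta$ depends only on $\Delta$, and $\rho_a$ is the smaller root of $z^2-\Delta(1+\mu)z+\Delta-1=0$.*

*Proof.* For (a), let $a\to\infty$ in Theorem 1. The estimate $\sum_{t\le K}(\beta J)^tb$ attains the bound. For (b), use Theorems 1 and 2 with $V\le3(\Delta-1)^{K+1}$. The quadratic equation is the equality in (3). ∎

Since $\rho^2\le\beta$, NN-$(2K+1)$ is as accurate as any $K$-round guarantee that is valid on all networks. In case (b), the quadratic equation gives $\rho_a^{-1}\le1+\Delta\mu/(\Delta-2)\le\rho^{-6}$. Even at degree three, a guarantee independent of network size can improve the exponent of network Newton by at most a factor of six.

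### C. Number of rounds

Let $K^*(n,\epsilon)$ be the least $K$ such that every network of $n$ nodes admits a $K$-round method of accuracy $\epsilon$. Put
$$\nu=\tfrac12\ln n,\qquad \ell=\ln(1/\epsilon),\qquad \lambda=\ln(1+\mu).$$
Define $\tau=\tau(\nu,\ell)>0$ by $\cosh((\nu+\ell)/\tau)=(1+\mu)\cosh(\nu/\tau)$, or equivalently by
$$\frac{\ell}{\tau}\int_0^1\tanh\frac{\nu+u\ell}{\tau}\,du=\lambda. \tag{6}$$
The left side decreases from $\infty$ to $0$ as $\tau$ grows. Thus $\tau$ is unique, increasing in $\nu$ and $\ell$, and homogeneous of degree one in $(\nu,\ell)$.

**Theorem 3.** *For each $\sigma\in(0,1)$ there is an $n_0$, depending only on $\sigma$, with the following property. If $n\ge n_0$, $\epsilon\le1/2$ and $\ell/\lambda\le n^{\sigma^2/10}$, then*
$$(1-\sigma)\tau-1\le K^*(n,\epsilon)\le(1+\sigma)^2\tau+1 .$$
*The upper bound is achieved by a polynomial method whose coefficients depend only on $n,\mu,\epsilon$ and $\sigma$.*

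*Proof.* See Appendix B. ∎

In this regime, unlimited messages and knowledge of the topology do not improve even the leading constant of the worst case.

**Remark 2.** Define
$$\tau_A=\frac{\ell}{\lambda},\qquad \tau_B=\sqrt{\frac{\ell(\ell+\ln n)}{2\lambda}} .$$
Substituting $x/(1+x)\le\tanh x\le\min\{1,x\}$ in (6) gives $\tau\le\min\{\tau_A,\tau_B\}$ and $(\tau/\tau_B)^2+2\tau/\tau_A\ge1$. Hence $\tau\ge0.4\min\{\tau_A,\tau_B\}$, and $\tau\sim\tau_B$ when $\tau_B\ll\tau_A$. Equation (6) also gives $\tau\sim\tau_A$ when $\ln n\gg\tau_A$.

For fixed $\epsilon$, network size therefore first enters through a factor $\sqrt{\ln n}$. Acceleration disappears entirely only when $n$ is exponential in $1/\mu$.

### D. Nonquadratic costs and the quadratic phase

With unlimited messages, the same count governs the full minimization problem.

**Proposition 1.** *Suppose that nodes may transmit entire cost functions. Then $K^*(n,\epsilon)$ is the least number of rounds that guarantees $\mathbb E\|\hat y-y^*\|_\infty\le\epsilon\|y^*\|_\infty$ on all networks of $n$ nodes and for all costs satisfying Assumption 2.*

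*Proof.* For quadratic costs, $y^*$ is the Newton step from the origin. This gives the lower bound.

For the upper bound, let $K=K^*$. Node $i$ minimizes $F$ over the blocks within $K$ hops, with all other blocks fixed at zero. It obtains $\tilde y$ and returns its own block. Put $v=y^*-\tilde y$, and let $H$ be the Hessian of $F$ averaged over the segment between these points. Then $Hv=0$ within $K$ hops of $i$.

By (1), each block in this neighborhood satisfies $\|v_j\|\le\beta\|v\|_\infty$. Outside it, $v$ agrees with $y^*$. Hence $\|v\|_\infty\le\|y^*\|_\infty$, and (2) completes the proof. ∎

With vector messages, we obtain a node-wise counterpart of [1, Theorem 2].

**Proposition 2.** *Under Assumptions 1–3, let $y_{t+1}=y_t+\hat d_t$, where $\hat d_t$ comes from a deterministic method of accuracy $\epsilon\le1$. Then $e_t=\|y_t-y^*\|_\infty$ satisfies*
$$e_{t+1}\le\epsilon e_t+\frac Lm e_t^2. \tag{7}$$
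*In particular, $e_{t+1}\le(2L/m)e_t^2$ throughout the interval $\epsilon m/L\le e_t<m/(2L)$.*

*Proof.* Each block of $H_t(y_t-y^*)-g_t$ has norm at most $\alpha Le_t^2/2$. Since $\|H_t^{-1}\|_\infty\le1/(\alpha m)$, we get $\|y_t+d_t^*-y^*\|_\infty\le Le_t^2/(2m)$. It follows that $\|d_t^*\|_\infty\le e_t+Le_t^2/(2m)$. Adding the error $\epsilon\|d_t^*\|_\infty$ gives (7). ∎

The endpoints of this phase have ratio $1/(2\epsilon)$, and Theorem 1 limits how small the linear coefficient can be. Consider any iteration that uses $K+1$ exchanges, as NN-$K$ does. Suppose that it guarantees $e_1\le\epsilon e_0+\Gamma e_0^2$, with some finite $\Gamma$, on the network of Theorem 1 built for $K+1$ rounds. Starting at the origin and scaling the two hard instances toward zero shows that $\epsilon\ge\rho_a^{K+2}$.

## IV. Convergence rate in intermediate norms

Network Newton approximates $H^{-1}$ by a *$K$-hop matrix*, meaning one whose $(i,j)$ block vanishes when $i$ and $j$ are more than $K$ hops apart. For $2\le q<\infty$, define
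$$\epsilon_q(K):=\sup_{n,p,W,G}\ \min_{A\ K\text{-hop}}\ \|I-AH\|_q .$$
The real matrix $A$ may depend on all of $H$.

Let $\eta=1-2/q$. Let $\Phi$ map the exterior of $\Omega_\eta$ conformally onto the exterior of the unit disk, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. Put $R=\Phi(1+\mu)>1$.

**Theorem 4.** *For $K\ge1$,*
$$R^{-(K+1)}\le\epsilon_q(K)\le\frac{15(K+1)}{R^K-1}, \tag{8}$$
*and a polynomial method achieves the upper bound. For fixed $q$ and $\mu\to0$,*
$$\ln R=\mu^{\gamma+o(1)},\qquad \gamma=\frac{\pi}{2\pi-2\arcsin(1-2/q)} .$$
*Consequently, for fixed $\epsilon\in(0,1)$, the least $K$ with $\epsilon_q(K)\le\epsilon$ is $\mu^{-\gamma+o(1)}$.*

*Proof.* See Appendix C. ∎

The exponent $\gamma$ rises continuously from the Chebyshev value $1/2$ at $q=2$ toward the network Newton value $1$ as $q\to\infty$. Unlike Theorem 1, this lower bound concerns linear maps only. That restriction cannot be removed.

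**Proposition 3.** *Let $2<q<\infty$ and $\mu,\epsilon\in(0,1]$. There is a deterministic nonlinear method, with unrestricted message size, that achieves $\|\hat d-d^*\|_q\le\epsilon\|d^*\|_q$ on every network in $O_q\big(\mu^{-1/2}\ln\frac2{\mu\epsilon}\big)$ rounds.*

*Proof.* See Appendix D. ∎

## V. Conclusions

The truncated series of network Newton is within a factor of two in rounds of the best node-wise guarantee that holds on all networks. A bound on size or degree permits an improvement, which Corollary 1 and Theorem 3 quantify sharply. That improvement is achieved with the same messages that network Newton already sends. In $\ell_q$ norms with $2<q<\infty$, linear approximations of the Hessian inverse have an exponent strictly between $1/2$ and $1$, while nonlinear methods retain the square root speedup.

For nonquadratic costs, the sharp count in Proposition 1 uses unlimited messages. Whether one vector per round achieves it remains open.

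## Appendix A. Proof of Lemma 2

Block row $i$ of a polynomial of degree $k+1$ in $J$ involves only nodes within $k+1$ hops of $i$. Passing to that principal submatrix, we may assume $n\le V$.

**Choice of exponent.** Define
$$\Xi(\eta):=\tanh a\,\frac{\sinh2\eta a}{2\eta}-\sinh^2\eta a
=a\tanh a+\sum_{j\ge1}\frac{(2a\eta)^{2j}}{2(2j)!}\Big(\frac{2a\tanh a}{2j+1}-1\Big).$$
We have $\Xi(1)=0$. The coefficients are nonnegative before some index $j_0\ge1$ and negative from $j_0$ on. Thus $\Xi'(\eta)/\eta^{2j_0-1}$ is strictly decreasing. It follows that $\Xi$ increases on a possibly empty initial interval and then strictly decreases. If $\Xi(0)\le1$, then $j_0=1$ and $\Xi$ decreases throughout.

For $\xi\in[0,2\pi]$ with $\sin^2\xi<\Xi(0)$, let $\eta(\xi)$ be the unique solution of $\Xi(\eta)=\sin^2\xi$ in $(0,1]$. For all other $\xi$, set $\eta(\xi)=0$. This function is continuous and is monotone on each quarter period. It equals $1$ only at multiples of $\pi$, and we omit those finitely many points from the estimates below.

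Write $\eta=\eta(\xi)$ and
$$\zeta_0=\eta a+\mathrm i\xi,\qquad U=\sinh\zeta_0,\qquad S=\operatorname{Re}(\bar U\cosh\zeta_0)=\tfrac12\sinh2\eta a .$$
Since $|U|^2=\sinh^2\eta a+\sin^2\xi$, the choice of $\eta$ gives
$$\eta|U|^2=S\tanh a,\qquad |U|^2\ge a\tanh a. \tag{9}$$

**A supporting line.** We claim that
$$\operatorname{Re}(\bar U\omega)\le S/\cosh a\qquad\text{for all }\omega\in\Omega_\eta. \tag{10}$$
If $\eta=0$, both sides vanish. Let $0<\eta<1$. The maximum of $\operatorname{Re}(\bar U\cosh(\eta t+\mathrm i\xi'))$ over $\xi'$ is $\big((\operatorname{Re}U)^2+|U|^2\sinh^2\eta t\big)^{1/2}$. It therefore suffices to show that, for $t\ge0$,
$$\varphi(t):=\frac{S^2\cosh^2t}{\cosh^2a}-(\operatorname{Re}U)^2-|U|^2\sinh^2\eta t\ \ge\ 0 .$$
Using $\operatorname{Re}U=\sinh\eta a\cos\xi$, we find $\varphi(a)=0$. By (9),
$$\varphi'(t)=2S^2\tanh a\Big(\frac{\sinh2t}{\sinh2a}-\frac{\sinh2\eta t}{\sinh2\eta a}\Big).$$
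The ratio $\sinh2t/\sinh2\eta t$ is increasing, because $x\coth x$ is. Hence $\varphi'(t)$ has the sign of $t-a$ for $t>0$, which proves (10).

**The contour.** Put $\zeta=\zeta_0+1/k$ and $z=\cosh\zeta/\cosh a$. The curve $\zeta(\xi)$ has length at most $2\pi+4a$. The imaginary part of $z$ has the sign of $\sin\xi$, and $z$ meets the real axis only at $\pm\cosh(a+1/k)/\cosh a$. Thus $z$ winds once around $[-1,1]$.

We have $\cosh\zeta=\cosh\zeta_0\cosh(1/k)+U\sinh(1/k)$ and $S\ge0$. Together with (10), this gives
$$\operatorname{dist}(z,\Omega_\eta)\ge\frac{|U|}{k\cosh a}. \tag{11}$$
Next, $|\cosh\zeta_0|^2\le|U|^2+1$, and $|U|^2\ge a^2/(1+a)$ by (9). Since $ka\ge1$, we obtain $|\cosh\zeta_0|\le(1+1/a)|U|\le2k|U|$. Therefore $|\sinh\zeta|\le(\cosh1+2\sinh1)|U|\le4|U|$, and
$$|dz|\le\frac{4|U|}{\cosh a}\,|d\zeta|. \tag{12}$$

**The integral.** Cauchy's formula reads
$$J\,T_k(J\cosh a)=\frac1{2\pi\mathrm i}\oint\cosh(k\zeta)\,J(zI-J)^{-1}\,dz .$$
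At each point, apply Lemma 1 with $1/q=(1-\eta)/2$, and use $\|A\|_\infty\le V^{1/q}\|A\|_q$. The two large factors combine as
$$|\cosh k\zeta|\,V^{1/q}\le e\,(e^{ka})^{\eta}(\sqrt V)^{1-\eta}\le e\max\{e^{ka},\sqrt V\}.$$
By (11) and (12), the norm of the right side of Cauchy's formula is at most $4ek(1+2a/\pi)\max\{e^{ka},\sqrt V\}$. Since $4e<11$, the lemma follows. ∎

## Appendix B. Proof of Theorem 3

**Lower bound.** Suppose that $K+1\le(1-\sigma)\tau$, and take $a=\nu/\tau$. Then $\rho_a=e^{-\ell/\tau}$ and $e^{2aK}\le n^{1-\sigma}$. Since $\tau\le\ell/\lambda$, we also have $(K+1)(K+2)\le2n^{\sigma^2/5}\le n^\sigma$ for large $n$. Theorem 1 then rules out accuracy $\epsilon$, because $\rho_a^{K+1}\ge\epsilon^{1-\sigma}>\epsilon$.

**Upper bound.** Set
$$K=\lceil(1+\sigma)^2\tau\rceil,\quad a=\nu/K,\quad \ell_1=(1+\sigma)\ell,\quad \ell_2=\ell_1+\sigma\nu,\quad N=\lfloor\ell_1/\lambda\rfloor .$$
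Let $\tau_1=\tau(\nu,\ell_1)$. Monotonicity and homogeneity give $\tau_1\le(1+\sigma)\tau$, so $K\ge(1+\sigma)\tau_1$. Expand a Taylor polynomial in the rescaled Chebyshev basis,
$$\sum_{t<N}(\beta x)^t=\sum_{k<N}h_k\,T_k(x\cosh a). \tag{13}$$
Powers of $x$ have nonnegative Chebyshev coefficients, so $h_k\ge0$. The method returns
$$\hat d=b+\beta J\sum_{k<\min\{K,N\}}h_k\,T_k(J\cosh a)\,b ,$$
which takes at most $K$ rounds.

If no terms were dropped, the error would be $(\beta J)^{N+1}d^*$. For $k\ge K$ we have $e^{ka}\ge\sqrt n$, and $ka\ge1$ once $n\ge8$. By Lemma 2 and $\|b\|_\infty\le2\|d^*\|_\infty$, the relative error is at most
$$\beta^{N+1}+22\beta N(1+\nu)\sum_{K\le k<N}h_ke^{ka}. \tag{14}$$

Put $\vartheta=(\nu+\ell_2)/K$ and $X=\cosh\vartheta/\cosh a$. For $k\ge K$ we have $e^{ka}\le2e^{-\ell_2}\cosh k\vartheta$. Evaluating (13) at $X$ bounds the sum in (14) by
$$2Ne^{-\ell_2}\max\{1,(\beta X)^N\}.$$
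For $u\in[0,1]$ we have $\nu+u\ell_2\le(1+\sigma)(\nu+u\ell_1)$. Equation (6) for $\tau_1$ then gives
$$\ln X=\frac{\ell_2}{K}\int_0^1\tanh\frac{\nu+u\ell_2}{K}\,du\le\frac{\ell_2\lambda}{(1+\sigma)\ell_1}.$$
Thus $X^N\le e^{\ell_2/(1+\sigma)}$. Since $\beta^{N+1}\le e^{-\ell_1}$ and $\ell_2\ge\sigma\nu$,
$$\beta e^{-\ell_2}\max\{1,(\beta X)^N\}\le e^{-\ell_1-\sigma^2\nu/2}.$$
The bound (14) is therefore at most
$$e^{-\ell_1}\big[1+44N^2(1+\nu)n^{-\sigma^2/4}\big].$$
Here $e^{-\ell_1}\le2^{-\sigma}\epsilon$ and $N^2\le4n^{\sigma^2/5}$. The bracket is at most $2^\sigma$ once $n$ exceeds a threshold that depends only on $\sigma$. ∎

## Appendix C. Proof of Theorem 4

**Lower bound.** Let $P$ be the simple random walk on the hypercube $\{0,1\}^N$ with $N\ge K$, and take $p=1$ and $G_i=m$. Average a minimizing matrix $A$ over the automorphisms of the cube. These are $\ell_q$ isometries that commute with $H$, so $\|I-AH\|_q$ does not increase.

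The averaged entries depend only on distance and vanish beyond distance $K$. Such matrices are spanned by $I,P,\dots,P^K$, because $P^j$ is invariant and reaches exactly distance $j$. We obtain a polynomial $r_N$ of degree at most $K+1$ with
$$r_N(1+\mu)=1,\qquad \|r_N(P)\|_q\le\epsilon_q(K)\le1 .$$
The real and complex operator norms agree here, as is seen by averaging over the vectors $\operatorname{Re}(e^{\mathrm i\phi}f)$.

The eigenvalues $1-2j/N$ of $P$ become dense in $[-1,1]$. Lagrange interpolation shows that the coefficients of $r_N$ stay bounded. Along a subsequence, $r_N$ converges to a polynomial $r$.

Fix $t$ and $\xi$, and set $w=e^{-2t/q+\mathrm i\xi}$ and $f(x)=\prod_lw^{x_l}$. Then
$$\frac{(Pf)(x)}{f(x)}=\frac1N\sum_{l=1}^Nw^{1-2x_l}.$$
Under the probability measure proportional to $|f|^q$, the summands are independent and bounded. Their mean is
$$\omega=\frac{w+|w|^q/w}{1+|w|^q}=\frac{\cosh(\eta t+\mathrm i\xi)}{\cosh t}.$$
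The law of large numbers gives $\|(P-\omega I)f\|_q/\|f\|_q\to0$. Using different values of $w$ on fixed proportions of the coordinates gives the same conclusion for every finite convex combination of such points.

Factoring $x-\omega$ out of $r_N(x)-r_N(\omega)$ now shows that $|r(\omega)|\le\epsilon_q(K)$. By continuity, this holds on all of $\Omega_\eta$. The maximum principle for $r/\Phi^{K+1}$ outside $\Omega_\eta$ gives $1=r(1+\mu)\le\epsilon_q(K)R^{K+1}$.

**Upper bound.** Let $F_K$ be the Faber polynomial of $\Omega_\eta$, that is, the polynomial part of $\Phi^K$ at infinity. Its coefficients are real by symmetry. For a compact convex set, Kövari and Pommerenke [19] proved that $|F_K(z)-\Phi(z)^K|\le1$ for all $z$ outside the set. In particular, $F_K(1+\mu)\ge R^K-1$.

Let $\Psi=\Phi^{-1}$, and integrate over $z=\Psi(w)$ with $|w|=1+1/K$. On this curve, $|F_K|\le e+1$. Koebe's quarter theorem gives $\operatorname{dist}(z,\Omega_\eta)\ge|\Psi'(w)|/(4K)$. Cauchy's formula and Lemma 1 then yield
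$$\|JF_K(J)\|_q\le4(e+1)(K+1)\le15(K+1).$$
The error polynomial $r(x)=\beta xF_K(x)/F_K(1+\mu)$ proves the upper bound in (8).

**The exponent.** For $q=2$ we have $\cosh(\ln R)=1+\mu$, so $\gamma=1/2$. Let $q>2$ and $\psi=\arcsin\eta$. A generating point $\omega$ in (4) with $t\ge0$ satisfies
$$\eta\operatorname{Re}\omega+\sqrt{1-\eta^2}\,|\operatorname{Im}\omega|\le\frac{\sqrt{\eta^2+\sinh^2\eta t}}{\cosh t}\le\eta,$$
because $\sinh\eta t\le\eta\sinh t$. Hence $\Omega_\eta$ lies in a triangle that is symmetric about the real axis, with apex $1$ and half-angle $\psi$.

Conversely, the choice $\xi=\pm t\sqrt{1-\eta^2}$ gives the points
$$1-t^2\sqrt{1-\eta^2}\,e^{\mp\mathrm i\psi}+O(t^4).$$
By convexity, $\Omega_\eta$ contains such a triangle with any half-angle $\psi'<\psi$.

For a triangle of half-angle $\psi'$, the Schwarz–Christoffel formula shows that the exterior Green function at $1+\mu$ has order $\mu^{\pi/(2\pi-2\psi')}$. The number $\ln R$ is the exterior Green function of $\Omega_\eta$ at that point, and Green functions decrease as the set grows. Letting $\psi'\to\psi$ gives $\ln R=\mu^{\gamma+o(1)}$. The last claim of the theorem follows from (8). ∎

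## Appendix D. Proof of Proposition 3

We split the data by magnitude, as in Marcinkiewicz interpolation. Let $b^{(j)}$ retain the blocks of $b$ with $2^{j-1}<\|b_i\|\le2^j$, for $j\in\mathbb Z$. Put $\Lambda=1/(1-\beta)$. The vector $d^{(j)}=(I-\beta J)^{-1}b^{(j)}$ satisfies $\|d^{(j)}\|_\infty\le\Lambda2^j$ and $\|d^{(j)}\|_2\le\Lambda\|b^{(j)}\|_2$.

Approximate all the $d^{(j)}$ in parallel with the $q=2$ method of Theorem 4, to relative error $\epsilon'$. Project each block of the $j$th estimate onto the ball of radius $\Lambda2^j$, which cannot increase its error. Return the sum over $j$. The error norms $e_{ij}$ at node $i$ satisfy
$$e_{ij}\le M_j:=2\Lambda2^j,\qquad \sum_ie_{ij}^2\le(\epsilon'\Lambda)^2\|b^{(j)}\|_2^2 .$$

Let $S_i=\sum_je_{ij}$, and suppose that $S_i>0$. Indices with $M_j\le S_i/4$ contribute at most $S_i/2$. Applying the Cauchy–Schwarz inequality to the remaining indices gives
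$$\frac{S_i^2}{4}\le\frac{(S_i/4)^{2-q}}{1-2^{2-q}}\sum_jM_j^{q-2}e_{ij}^2 .$$
Multiplying by $S_i^{q-2}$ and summing over $i$ yields
$$\|\hat d-d^*\|_q^q\le C_q\Lambda^q(\epsilon')^2\|b\|_q^q ,$$
where $C_q$ depends only on $q$. Since $\|b\|_q\le2\|d^*\|_q$ and $\Lambda\le2/\mu$, it suffices to take $\epsilon'=c_q(\mu\epsilon)^{q/2}$ for a small constant $c_q$. For $q=2$ and $\mu\le1$ we have $\ln R\ge\sqrt\mu$, so (8) gives the stated number of rounds. ∎

## References

[1] A. Mokhtari, Q. Ling and A. Ribeiro, "Network Newton–Part II: Convergence rate and implementation," arXiv:1504.06020, 2015.

[2] A. Mokhtari, Q. Ling and A. Ribeiro, "Network Newton–Part I: Algorithm and convergence," arXiv:1504.06017, 2015.

[3] G. H. Golub and R. S. Varga, "Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods," *Numer. Math.*, vol. 3, 1961.

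[4] S. Demko, W. F. Moss and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[5] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900, 2015.

[6] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," arXiv:1702.08704, 2017.

[7] A. Sadiev et al., "Decentralized personalized federated learning: Lower bounds and optimal algorithm for all personalization modes," arXiv:2107.07190, 2021.

[8] J. Zhang, K. You and T. Başar, "Distributed adaptive Newton methods with global superlinear convergence," arXiv:2002.07378, 2020.

[9] D. Jakovetić, N. Krejić and G. Malaspina, "Distributed inexact Newton method with adaptive step sizes," preprint, 2023.

[10] T. K. Carne, "A transmutation formula for Markov chains," *Bull. Sci. Math.*, vol. 109, 1985.

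[11] S. Sachdeva and N. K. Vishnoi, "Faster algorithms via approximation theory," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[12] B. Virág, "Fast graphs for the random walker," *Probab. Theory Related Fields*, vol. 124, 2002.

[13] D. Bakry, "Sur l'interpolation complexe des semigroupes de diffusion," *Séminaire de Probabilités XXIII*, 1989.

[14] V. A. Liskevich and M. A. Perelmuter, "Analyticity of submarkovian semigroups," *Proc. Amer. Math. Soc.*, vol. 123, 1995.

[15] T. A. Manteuffel, "The Tchebychev iteration for nonsymmetric linear systems," *Numer. Math.*, vol. 28, 1977.

[16] M. Eiermann, "On semiiterative methods generated by Faber polynomials," *Numer. Math.*, vol. 56, 1989.

[17] F. B. Weissler, "Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup," *J. Funct. Anal.*, vol. 32, 1979.

[18] A. Eskenazis and P. Ivanisvili, "Polynomial inequalities on the Hamming cube," *Probab. Theory Related Fields*, vol. 178, 2020.

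[19] T. Kövari and Ch. Pommerenke, "On Faber polynomials and Faber expansions," *Math. Z.*, vol. 99, 1967.
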